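# Stability and Log-Periodic Scaling of Pruned Ecological Communities with Independent Gaussian Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unfeasible equilibrium of the generalized Lotka-Volterra equations can be made feasible by pruning: remove all species with negative abundance, solve again, and repeat. This rule never tests stability. We ask what it produces from a pool of $S$ species that lies beyond May's stability bound. We solve the procedure as $S\to\infty$, for equal carrying capacities and independent Gaussian interactions of mean $\mu/S\ge0$ and variance $\sigma^2/S$, at every fixed $\sigma>0$. Each round removes half of the species until the community is below May's bound. A positive fraction $\phi$ of the pool survives. The final equilibrium is linearly stable among the survivors, but removed species can invade it. The product $\sigma^2\phi$ stays below $0.71$ and has no limit as $\sigma\to\infty$. It approaches a non-constant periodic function of $\log_2\sigma^2$.

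**Introduction.** A model community needs an equilibrium that is both stable and feasible, meaning that all abundances are positive. May found that a large random community is stable only if the number of species times the interaction variance is below one [1]. Roberts stressed that feasibility is a separate constraint [2]. With equal carrying capacities, it already fails when that product is of order $1/\log S$ [3,4].

At stronger interactions some species must be lost. The uninvadable equilibrium selected by the dynamics has been computed by cavity and path-integral methods [5], and rigorously by message passing [6]. The interactions between its survivors no longer form a standard random matrix [7].

Jacquod recently described extinctions through the negative components of the unconstrained equilibrium [8]. He concluded that feasibility breaks before stability, and conjectured that one scaling parameter governs extinctions. He also described the iterated removal of negative abundances, and noted that its relation to the dynamics is unclear. His analysis, extended in Ref. [9], treats a single round below May's bound. Much earlier, Tregonning and Roberts had obtained stable communities in simulations of successive eliminations [10]. We know of no previous analytical solution of the iterated procedure.

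In this paper we ask the converse of Jacquod's question. If feasibility is lost before stability, does restoring feasibility restore stability, and at what cost in diversity? For independent Gaussian interactions with nonnegative mean and equal carrying capacities, we show that it does restore linear stability among the survivors, however unstable the pool. We also find the limiting number of survivors and their abundances. At strong interaction the diversity obeys a scaling law whose parameter is the fractional part of $\log_2\sigma^2$.

**Model and Methodology.** We consider

$$\dot N_i=N_i\Big(1-N_i-\sum_{j=1}^S\mathbb A_{ij}N_j\Big),\qquad \mathbb A_{ij}=\mu/S+A_{ij}.\tag{1}$$

The $A_{ij}$ are independent $\mathcal N(0,\sigma^2/S)$ variables, and $\sigma>0$ and $\mu\ge0$ are fixed. This is the case $\gamma=0$, $k_i\equiv1$ of Ref. [8].

Pruning starts from $I_0=\{1,\dots,S\}$. In round $t$, the vector $N^{(t)}$ vanishes outside $I_t$, and

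$$(1+\mathbb A)_{I_tI_t}N^{(t)}_{I_t}=\mathbf 1,\qquad I_{t+1}=\{i:N_i^{(t)}>0\}.\tag{2}$$

Almost surely all these systems are invertible. The sets decrease, so the procedure stops at a set $I_\infty$ with a feasible equilibrium $N^{(\infty)}$.

The difficulty is that $I_t$ depends on the matrix. Gaussian conditioning handles such dependence for algorithms made of matrix-vector products [11]. Beyond May's bound, however, the Neumann series for Eq. (2) diverges. We therefore condition directly on the solutions, using the Kac-Rice formula [12]. This formula has been applied before to Lotka-Volterra equilibria and to non-Hermitian eigenvectors [13]. Conditioning biases the matrix by a product of determinants, and we show that the bias is subexponential. A separate contraction estimate controls all late rounds at once. Proofs are given in the Supplemental Information.

**Abundance Statistics.** Let $m$ be the smallest nonnegative integer such that

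$$\theta=2^{-m}\sigma^2<1 .\tag{3}$$

The limit is described by a recursion for random variables, with inner product $\langle f,f'\rangle=\mathbb E[ff']$. Let $h_1,h_2,\dots$ be the absolute values of independent standard Gaussians, and set

$$Bf=\sum_{j=1}^m2^{-j}\langle h_j,f\rangle\,h_j .\tag{4}$$

Let $\Xi$ be a linear map from $L^2$ to jointly Gaussian centered variables, independent of the $h_j$, with

$$\|\Xi f\|^2=\theta\,\langle f,(1-B)f\rangle .\tag{5}$$

One may take $\Xi=\sqrt\theta\,W(1-B)^{1/2}$, where $W$ is an isometry into the closed span of further independent standard Gaussians $z_1,z_2,\dots$. The operator $L=B+\Xi$ has norm less than one. Starting from the sure event $E_0$, the equations

$$X_t=1_{E_t}Y_t,\qquad Y_t=1+LX_t,\qquad E_{t+1}=E_t\cap\{Y_t>0\}\tag{6}$$

therefore have a unique solution. Its law does not depend on the choice of $\Xi$, because Eq. (5) fixes the joint law of the terms of the Neumann series one after another. The variables converge in $L^2$ to limits $X_\infty,Y_\infty$. We write

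$$E_\infty=\bigcap_tE_t,\qquad F_m(\theta)=\theta\,\mathbb P(E_\infty).$$

These definitions make sense for all $0<\theta<1$ and $0\le m\le\infty$.

**Theorem 1.** *For the model (1), the following limits hold in probability as $S\to\infty$.*

*(a) For $t\le m$, $|I_t|/S\to2^{-t}$. For $t<m$, the empirical law of $N^{(t)}$ on $I_t$, scaled to unit second moment, tends to the standard Gaussian law.*

*(b) For each $t\in\{0,1,\dots,\infty\}$, $|I_{m+t}|/S\to2^{-m}\mathbb P(E_t)$. The empirical law of $N^{(m+t)}$ on $I_m$ tends to the law of $X_t/(1+2^{-m}\mu\,\mathbb EX_t)$.*

The surviving fraction is thus independent of $\mu$ and equals

$$\phi(\sigma)=F_m(\theta)/\sigma^2 .\tag{7}$$

The halving rounds are not random thinning. Each leaves a mutualistic rank-one term in the interactions of its survivors, and each later halving round divides that term by two. Their sum is $B$.

**Results and Discussion.** Stability depends on these induced interactions, and on abundances that are themselves functions of the matrix. The next theorem accounts for both.

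**Theorem 2.** *For the model (1), $0<\sigma^2\phi(\sigma)<0.71$. Moreover, with probability tending to one as $S\to\infty$:*

*(a) Every eigenvalue of the survivors' Jacobian $-\mathrm{diag}(N^{(\infty)}_{I_\infty})(1+\mathbb A)_{I_\infty I_\infty}$ has negative real part.*

*(b) At least $c(\sigma)S$ removed species have a positive per capita growth rate at $N^{(\infty)}$, where $c(\sigma)>0$.*

Pruning therefore ends a fixed distance below May's bound $\sigma^2\phi=1$. By (b), no solution of Eq. (1) with all species initially present converges to $N^{(\infty)}$. At fixed $\sigma$ and large $S$, the two procedures of Ref. [8] thus do not give the same equilibrium. This does not prevent their statistics from agreeing to leading order when extinctions are rare.

**Theorem 3.** *The function $\phi$ is continuous on $(0,\infty)$. There is a positive continuous function $\Psi$ of period one such that*

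$$\sigma^2\phi(\sigma)=\Psi(\log_2\sigma^2)+o(1),\qquad\sigma\to\infty .\tag{8}$$

*It is given by $\Psi(\log_2\theta)=F_\infty(\theta)$ for $1/2\le\theta<1$. It is not constant:*

$$F_\infty(1/2)<0.49,\qquad F_\infty(2/3)>0.51 .\tag{9}$$

Here $S\to\infty$ is taken first. Doubling $\sigma^2$ adds one halving round, whose trace in $B$ has size $2^{-m-1}$. The only lasting memory of the initial interaction strength is the value $\theta$ at which the community first lands below May's bound. Equation (9) shows that later rounds do not erase it.

**Conclusion.** In the model (1), selecting only on the signs of abundances produces a linearly stable community. At strong interaction it has of order $S/\sigma^2$ species, with a log-periodic prefactor. The proof does not cover correlated or non-Gaussian interactions, unequal carrying capacities, negative $\mu$, or removal of one species at a time.

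---

# Supplemental Information

We write $x^-=\max(-x,0)$, and $\Phi$ for the standard normal distribution function. "With high probability" means with probability tending to one as $S\to\infty$.

## S1. The limiting recursion

The operator $B$ is positive semidefinite, and $\|B\|^2\le\operatorname{tr}B^2\le(1+8/\pi^2)/3<0.777^2$. The variables $Bf$ and $\Xi f$ are orthogonal, and each has $L^4$ norm at most $3^{1/4}\|f\|$. Hence

$$\|L\|^2\le\max\{\theta,\ 0.777^2+0.223\,\theta\},\qquad\|Lf\|_4\le3\|f\|.\tag{S1}$$

Put $\nu_t=\|X_t^-\|$, $q_t=\mathbb P(E_t\setminus E_{t+1})$ and $D_t=X_{t+1}-X_t$. Equation (6) gives

$$D_t=X_t^-+1_{E_{t+1}}LD_t .\tag{S2}$$

For later use we allow a general starting event.

**Lemma S1.** *Start Eq. (6) from an event $E_0$ of positive probability. Suppose that $0<\theta_0\le\theta\le1$ and $\|1_{E_0}L\|\le\rho<1$. Then $X_t$ and $Y_t$ converge in $L^2$, $\nu_t\to0$, and*

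$$\mathbb P(E_t\cap\{Y_t\le\eta\})\le C\eta^{2/3}+\nu_t^2/\eta^2\qquad(\eta>0),\tag{S3}$$

*with $C=C(\rho,\theta_0)$. Also $\mathbb P(E_t)>0$ and $\mathbb EX_t>0$ for all $t\le\infty$. Within this class, $\mathbb P(E_\infty)$ is continuous when $L$ varies in norm and $1_{E_0}$ in probability.*

*Proof.* By Eq. (S2), $\|D_t\|\le\nu_t/(1-\rho)$. On $E_{t+1}\setminus E_{t+2}$ we have $Y_t>0\ge Y_{t+1}$, so $|Y_{t+1}|\le|LD_t|$. Thus $\nu_{t+1}\le Cq_{t+1}^{1/4}\nu_t$ by Eq. (S1). Since $\sum q_t\le1$, the inequality of arithmetic and geometric means gives

$$\nu_{t+j}\le(Cj^{-1/4})^j\nu_t.$$

This proves convergence, uniformly over the class. It also shows that $\Delta_t=\sum_{s\ge t}|LD_s|$ satisfies $\|\Delta_t\|_4\le C\nu_t$.

Given $h=(h_j)$, the variable $Y_t$ is Gaussian with variance at least $0.2\,\theta_0\|X_t\|^2$. Also $\|Y_t-1\|\le\|X_t\|$. For $\eta\le1/2$ it follows that

$$\mathbb P(|Y_t|\le\eta)\le\min\{C\eta/\|X_t\|,\,4\|X_t\|^2\}\le C\eta^{2/3}.$$

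This gives Eq. (S3). On $E_t\setminus E_\infty$ we have $Y_t\le\Delta_t$, so $\mathbb P(E_t\setminus E_\infty)\to0$ uniformly over the class.

For fixed $t$, continuity follows by induction. If $1_{E_t}$ converges in probability, then $1_{E_t}L$ converges in norm by Eq. (S1), so $Y_t$ converges in $L^2$. As $Y_t$ has no atom at zero, $1_{E_{t+1}}$ converges in probability. Uniformity extends the continuity to $t=\infty$.

Finally, $\mathbb EX_t=\langle X_t,(1-L)X_t\rangle\ge(1-\rho)\|X_t\|^2$. Thus $\mathbb P(E_t)>0$ implies $\mathbb EX_t>0$, also at $t=\infty$, and for finite $t$ it implies $\mathbb P(E_{t+1})>0$. On $E_t\setminus E_\infty$ we have $|LX_t|+\Delta_t\ge1$. Since $\nu_t\le\|X_t\|\le C\,\mathbb P(E_t)^{1/2}$, the fourth-moment bounds give $\mathbb P(E_t\setminus E_\infty)\le C\,\mathbb P(E_t)^2$. This is incompatible with $0<\mathbb P(E_t)\to0$. ∎

The first step of the recursion is explicit. Write $\xi_t=\Xi X_t$, $\tau_t=\|\xi_t\|$, $p=(1-B)^{-1}1$ and $\bar p=\mathbb Ep$. Since $B\xi_0=0$,

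$$Y_0=p+\xi_0,\qquad\tau_0^2=\frac{\theta\bar p}{1-\theta},\qquad p=1+\sum_{j=1}^m\frac{\sqrt{2/\pi}\;\bar p}{2^j-1+2/\pi}\,h_j.\tag{S4}$$

Taking expectations determines $\bar p$, which increases with $m$ to $3.679\ldots$. Using $\Phi(u)\le\frac12+u/\sqrt{2\pi}$ for $u\ge0$,

$$F_m(\theta)\le\theta\,\mathbb E\,\Phi(p/\tau_0)\le\frac\theta2+\sqrt{\frac{\bar p\,\theta(1-\theta)}{2\pi}}\le\frac14+\sqrt{\frac1{16}+\frac{\bar p}{8\pi}}<0.71 .$$

With Lemma S1, this proves the bounds on $\sigma^2\phi$ in Theorem 2.

## S2. Conditioning on previous rounds

### A. Determinants

**Lemma S2.** *Let $J$ be a deterministic square matrix of size $n\le S$ with $\|J\|\le1$. Let $G$ have independent $\mathcal N(0,\sigma^2/S)$ entries, and put $\ell(J)=\mathbb E\log|\det(J+G)|$. For fixed $k\ge1$, uniformly in $J$,*

$$\log\mathbb E|\det(J+G)|^k=k\,\ell(J)+o(S).$$

*If all but a bounded number of the singular values of $J$ equal one, then $\ell(J)=\ell(1)+o(S)$.*

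*Proof.* We use the usual regularization of random determinants [14]. Put $M=J+G$ and $\ell_\epsilon=\frac12\log\det(MM^T+\epsilon^2)$, with $0<\epsilon<1$. This function is $\sqrt S/(2\epsilon)$-Lipschitz in Frobenius norm. Gaussian concentration gives

$$\log\mathbb Ee^{k\ell_\epsilon}\le k\,\mathbb E\ell_\epsilon+k^2\sigma^2/(8\epsilon^2).$$

Moreover, $\mathbb E\ell_\epsilon$ depends only on the singular values of $J$. Changing boundedly many of them changes it by $O(\sqrt S/\epsilon)$. By Jensen's inequality, both claims follow once we show that, for large $S$,

$$\mathbb E\ell_\epsilon-\ell(J)\le CS\epsilon\log(e/\epsilon).\tag{S5}$$

Let $j=\min(n,\lceil\epsilon S\rceil)$, and let $M'$ consist of the first $n-j$ rows. Let $d_i$ be the distance of the row $M_i$ from the span of the preceding rows. Fischer's inequality gives

$$2\ell_\epsilon-2\log|\det M|\le\epsilon^2\operatorname{tr}(M'M'^T)^{-1}+\sum_{i>n-j}\log\frac{|M_i|^2+\epsilon^2}{d_i^2}.$$

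The squared distance of a row from an independent subspace of codimension $c$ stochastically dominates $(\sigma^2/S)\chi^2_c$. Hence the sum has expectation at most $Cj\log(eS/j)$. The trace is the sum of the inverse squared distances of each row of $M'$ from the span of the others [15]. If $M'$ is nonempty, its expectation is therefore at most $S^2/(\sigma^2(j-1))$. This proves Eq. (S5). ∎

### B. The conditional law

Let $x_t$ vanish outside $I_t$ and solve $(1+A)_{I_tI_t}x_t=\mathbf 1$. Then

$$N^{(t)}=\frac{x_t}{1+\mu\,\mathbf 1\cdot x_t/S},\tag{S6}$$

so $x_t$ determines $I_{t+1}$. In round $t$ we reveal information in two stages.

1. Reveal $A$ on $V_t=\operatorname{span}\{1_{I_s}x_r:\ r<t,\ r\le s\le t\}$.
2. Reveal $x_t$ and $Ax_t$, so that $A$ is known on $V_t'=V_t+\mathbb Rx_t$.

At either stage, call the known subspace $V$. It is invariant under multiplication by $1_{I_s}$ for $s\le t$. Let $Q$ be the law under which $A|_V$ is as revealed and $A|_{V^\perp}$ has independent $\mathcal N(0,\sigma^2/S)$ entries.

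After stage 1, put

$$n=|I_t|,\qquad M=(1+A)_{I_tI_t},\qquad U=V_t\cap\mathbb R^{I_t},\qquad Z=MU+\mathbb R\mathbf 1 .$$

Write $d=\dim U$, and let $U^\perp$ be the complement of $U$ in $\mathbb R^{I_t}$. We proceed as long as $\dim Z=d+1<n$. Section S3 shows that this holds with high probability in each fixed round.

**Lemma S3.** *At either stage of a fixed round, every event $\mathcal B$ satisfies*

$$\mathbb P(\mathcal B\mid\text{revealed data})\le e^{o(S)}Q(\mathcal B)^{1/2}.$$

*Proof.* We claim that the conditional law has density proportional to $w=\prod_s|\det(1+A)_{I_sI_s}|$ with respect to $Q$. The product runs over the rounds already solved.

Revealing $A$ on a known vector only fixes Gaussian coordinates, so it preserves the claim. For stage 2, note that under $Q$ the vector $Mx$ is a nondegenerate Gaussian for each $x\notin U$, with some density $p_x$. The solution of $Mx=\mathbf 1$ is almost surely unique and lies outside $U$. The weighted Kac-Rice formula [12] gives, for $f\ge0$,

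$$Q[f(x_t,A)]=\int Q\big[f(x,A)\,|\det M|\ \big|\ Mx=\mathbf 1\big]\,p_x(\mathbf 1)\,dx .\tag{S7}$$

Conditioning on $x_t$ therefore imposes a linear constraint and multiplies the density by $|\det M|$. This proves the claim.

Split $\mathbb R^{I_s}$ into $V\cap\mathbb R^{I_s}$ and its complement, which lies in $V^\perp$ by invariance. The $s$th determinant is then a known volume factor times a determinant of the form in Lemma S2. That lemma, with the inequalities of Hölder and Jensen, gives

$$Q[w^2]^{1/2}\le e^{o(S)}e^{Q[\log w]}\le e^{o(S)}Q[w].$$

The Cauchy-Schwarz inequality finishes the proof. ∎

In particular, a statement that fails with $Q$-probability at most $e^{-cS}$ holds with high probability under the true law.

### C. One round

We now find the law of $x_t$ under the measure $Q$ of stage 1. Write $x_t=v+R\omega$, with $v\in U$, $R>0$ and $\omega$ a unit vector in $U^\perp$. Put $\zeta=(\mathbf 1-Mv)/R$, which ranges over a half-space of $Z$. In Eq. (S7),

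$$dx=R^{n-d-1}\,dR\,dv\,d\omega,\qquad p_x(\mathbf 1)\propto R^{-n}e^{-S|\omega-\zeta|^2/2\sigma^2}.$$

The constraint reads $M\omega=\zeta$, so the volume factor of $M$ on $U+\mathbb R\omega$ is proportional to $1/R$. The remaining determinant is that of $P_{Z^\perp}M$ on $(U+\mathbb R\omega)^\perp$. The mean of this matrix is a contraction with at most $d+1$ singular values different from one. By Lemma S2, its expected absolute determinant varies with $\omega$ by a factor $e^{o(S)}$.

Since $R^{-d-2}dR\,dv\propto d\zeta$, the law of $(\omega,\zeta)$ is at most $e^{o(S)}$ times the probability law proportional to

$$e^{-S|\omega-\zeta|^2/2\sigma^2}\,d\omega\,d\zeta,\qquad\zeta\in Z.\tag{S8}$$

Passing from the half-space to $Z$ costs a factor two, by symmetry.

Under Eq. (S8), $\zeta-P_Z\omega$ is a centered Gaussian vector in $Z$ with variance $\sigma^2/S$ per coordinate. Let $a$ be the projection of $\omega$ on $P_{U^\perp}Z$. Then $P_Z\omega=P_Za$. The direction $\omega'$ of $\omega-a$ is independent of $a$ and uniform in a subspace of bounded codimension. The density of $a$ is proportional to

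$$(1-|a|^2)^{n/2-O(1)}\exp\big(S|P_Za|^2/2\sigma^2\big).$$

Suppose that $\sigma^2n/S\to\theta_t>0$. Laplace's method in bounded dimension gives two cases. In both, the exceptional probability is exponentially small at each fixed tolerance.

* If $\theta_t\ge1$, then $\log(1-|a|^2)+|P_Za|^2/\theta_t\le-|a|^4/2$. Hence
$$a=o(1),\qquad\zeta=o(1).\tag{S9}$$
* If $\theta_t<1$, suppose that the form $|P_Za|^2$ on $U^\perp$ has eigenvalue one with unit eigenvector $a_0$, and that its other eigenvalues stay away from one. Then
$$a=\pm\sqrt{1-\theta_t}\,a_0+o(1),\qquad\zeta=a+o(1).\tag{S10}$$

May's bound appears here as the condensation transition of a spherical model [16].

## S3. Abundances after a fixed number of rounds

We say that a finite family of vectors *converges* if the joint empirical law of its coordinates converges in probability, weakly and with second moments. For vectors in $\mathbb R^S$ we write $\|x\|=|x|/\sqrt S$.

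We first build a limit model that includes the halving rounds. Take independent standard Gaussians $g_0,\dots,g_{m-1},z_1,z_2,\dots$. Put $\Omega_t=\{g_0,\dots,g_{t-1}>0\}$ for $t\le m$. For $t<m$, define

$$f_t=2^{t/2}g_t1_{\Omega_t},\qquad\mathcal Lf_t=f_t+\sigma g_t1_{\Omega_t^c}.$$

These $f_t$ are orthonormal. On their orthogonal complement, let $\mathcal L$ be $\sigma$ times an isometry into the closed span of the $z_j$.

Restrict to functions supported on $\Omega_m$ and condition on that event. Then $1_{\Omega_m}\mathcal L$ is an operator $B+\Xi$ satisfying Eqs. (4) and (5), with $h_j=g_{m-j}$. For $t\ge m$ we can therefore define $\Omega_t=E_{t-m}$ and $f_t=X_{t-m}$, extended by zero.

Set $\hat x_t=N^{(t)}/\|N^{(t)}\|$ for $t<m$, and $\hat x_t=x_t$ for $t\ge m$.

**Proposition S4.** *For each fixed $t$, the family $(1_{I_s},\ \hat x_r,\ -A1_{I_s}\hat x_r)_{r\le s\le t}$ converges to $(1_{\Omega_s},\ f_r,\ \mathcal L1_{\Omega_s}f_r)_{r\le s\le t}$.*

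*Proof.* We use induction over the stages. Let $\mathcal V$ and $\mathcal U$ be the counterparts of $V$ and $U$ in the limit model. The *past* is generated by the $g_r$ already used and by the $z$-components of $\mathcal L\mathcal V$. A variable is *fresh* if it is independent of the past. If $u$ is orthogonal to $\mathcal V$ and to $f_0,\dots,f_{m-1}$, then $\mathcal Lu$ is a fresh Gaussian of variance $\sigma^2\|u\|^2$.

We prove at the same time that, given the past, $f_t$ is a nondegenerate Gaussian on $\Omega_t$. Then $(f_0,\dots,f_t)$ has a density on $\Omega_t$, and both $\Omega_{t+1}$ and $\Omega_t\setminus\Omega_{t+1}$ have positive probability. This has two consequences.

First, the variables $1_{\Omega_s}f_r$ spanning $\mathcal V$ are linearly independent. To see this, restrict a linear relation successively to $\Omega_0\setminus\Omega_1$, $\Omega_1\setminus\Omega_2$, and so on. Projection coefficients computed from Gram matrices therefore converge.

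Second, $1_{I_{t+1}}$ converges jointly with the known vectors to $1_{\Omega_{t+1}}$. For $t\ge m$ this uses $\mathbb Ef_t>0$, which makes the denominator in Eq. (S6) positive with high probability.

We repeatedly append to a convergent family a vector with independent Gaussian coordinates, or a suitably scaled uniform vector in a subspace of bounded codimension. This appends an independent Gaussian to the limit. By Hoeffding's inequality and $\chi^2$ tail bounds the exceptional probability is exponentially small, so Lemma S3 applies.

*Stage 1.* Subtract from each $1_{I_t}\hat x_r$, $r<t$, its projection on $V'_{t-1}$. Under the current $Q$, the images of these residuals under $-A$ have independent Gaussian rows, with covariance $\sigma^2$ times the normalized Gram matrix. In the limit model, the residuals are measurable with respect to the past. They are thus orthogonal to any unused $f_s$ with $s<m$, and their images are fresh Gaussians with the same limiting covariance. This proves convergence at stage 1.

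A nonzero $v\in\mathcal U$ has a nonzero residual, so $\mathcal Lv$ has a nonzero component that was fresh at this stage. Both $v$ and $\Omega_t$ were already known. Hence $1_{\Omega_t}(c-v+\mathcal Lv)=0$ only if $v=0$ and $c=0$. Convergence of Gram matrices gives $c_0>0$ such that, with high probability,

$$\|c\mathbf 1-Mv\|\ge c_0(|c|+\|v\|)\qquad(c\in\mathbb R,\ v\in U).\tag{S11}$$

In particular $\dim Z=d+1$, and Section S2 C applies with $\theta_t=\sigma^2\mathbb P(\Omega_t)$.

*Stage 2 for $t<m$.* Here $\theta_t\ge1$. Equations (S9) and (S11) give $(\sqrt S+|v|)/R\to0$. Thus $\hat x_t=\pm\sqrt S\,\omega'+o(1)$ in the norm $\|\cdot\|$. For either sign, this converges to $2^{t/2}1_{\Omega_t}$ times a fresh standard Gaussian.

On $I_t$ we have $-Ax_t=x_t-\mathbf 1$, so $-A\hat x_t=\hat x_t+o(1)$. The vector $\omega$ is orthogonal to $V_t$ and is determined by the rows in $I_t$. Outside $I_t$, the coordinates of $\sqrt S\,A\omega$ are therefore independent $\mathcal N(0,\sigma^2)$ under $Q$. This matches the definitions of $f_t$ and $\mathcal Lf_t$.

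*Stage 2 for $t\ge m$.* Now $\theta_t<1$. Since $\|L\|<1$, the compression of $1-\mathcal L$ to $\mathcal U$ is invertible. With high probability, so is that of $M$ to $U$. There is then a unique $v_*\in U$ with $w=\mathbf 1-Mv_*\perp U$, and $Z\cap U^\perp=\mathbb Rw$.

The corresponding intersection is also one-dimensional in the limit model. Convergence of Gram matrices thus supplies the eigenvalue gap needed for Eq. (S10), with $a_0=w/|w|$. Equation (S11) and $R>0$ select the plus sign, and give

$$R=\frac{(1+o(1))|w|}{\sqrt{1-\theta_t}},\qquad\big\|x_t-v_*-w-R\sqrt{\theta_t}\,\omega'\big\|\to0 .$$

The last term is asymptotically Gaussian with coordinate variance $\sigma^2R^2/S$. On $I_t$ we again have $-Ax_t=x_t-\mathbf 1$. Outside $I_t$, $-Ax_t$ is asymptotically $-Av_*$ plus independent Gaussians of that same variance.

In the limit model, write $f_t=v+u$ with $v\in\mathcal U$ and $u\perp\mathcal U$. Since $u$ is supported on $\Omega_t$, it is orthogonal to $\mathcal V$, so $\mathcal Lu$ is fresh. Equation (6) reads

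$$u=w_\infty+1_{\Omega_t}\mathcal Lu,\qquad w_\infty=1_{\Omega_t}(1-v+\mathcal Lv).$$

Hence $w_\infty\perp\mathcal U$, so $(v,w_\infty)$ is the limit of $(v_*,w)$. Also $\|u\|^2=\|w_\infty\|^2/(1-\theta_t)>0$. The two descriptions agree, and $f_t$ is conditionally nondegenerate. ∎

This proves Theorem 1 for all finite $t$.

## S4. From a fixed number of rounds to the final community

The number of rounds may grow with $S$, so a further argument is needed. Restrict all vectors to $I_m$. In this section $n=|I_m|$, and norms and inner products of abundance vectors are normalized by $n$.

Fix $\rho$ with $\max(\|L\|,\sqrt\theta)<\rho<1$. Stop revealing after a round $T\ge m$, and let $P$ project on $V_T'\cap\mathbb R^{I_m}$. Under $Q$,

$$H:=-A_{I_mI_m}=L_T+G(1-P),$$

where $L_T=HP$ is known and $G$ has independent $\mathcal N(0,\sigma^2/S)$ entries. For fixed $T$ and $\delta>0$, Proposition S4 and Eq. (S1) give, with high probability,

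$$\|L_T\|\le\rho,\qquad\|1_KL_T\|\le4\delta^{1/4}\quad\text{whenever }|K|\le\delta n.\tag{S12}$$

### A. A resolvent estimate

For a complex diagonal matrix $\Lambda$ with $\|\Lambda\|\le1$, put $R_\Lambda=(1-\Lambda H)^{-1}$ and $R^0_\Lambda=(1-\Lambda L_T)^{-1}$.

**Lemma S5.** *There is a constant $C_1$, and for each $\epsilon>0$ a constant $c>0$, both independent of $T$, with the following property. For fixed $T$, large $S$, any given $\Lambda$, and any given vectors $a,b$ of Euclidean norm at most one,*

$$\|H\|\le4,\qquad\|R_\Lambda\|\le C_1,\qquad|a^*(R_\Lambda-R^0_\Lambda)b|\le\epsilon$$

*with $Q$-probability at least $1-e^{-cn}$.*

*Proof.* We use two known facts. For fixed $k\ge1$, $\|G^k\|\le(k+1)\theta^{k/2}+o(1)$ in probability [17]. For deterministic real unit vectors, $a^TG^kb\to0$ in probability [18].

Put $\Gamma=\Lambda G$. All mixed moments of the entries of $G$ are nonnegative. Writing $\tilde a,\tilde b$ for the entrywise moduli of $a,b$, we get

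$$\mathbb E\|\Gamma^k\|^{2j}\le\mathbb E\operatorname{tr}\big[(G^k)^TG^k\big]^j\le n\,\mathbb E\|G^k\|^{2j},\qquad\mathbb E|a^*\Gamma^kb|^2\le\mathbb E(\tilde a^TG^k\tilde b)^2.$$

The function $\|G^k\|$ is Lipschitz on $\{\|G\|\le3\}$, an event whose complement is exponentially unlikely. Gaussian concentration therefore extends the first fact to moments of order $2j$ with $j=\lceil\log^2n\rceil$. Consequently $\|\Gamma^k\|\le(k+1)\rho^k$ with high probability, and $a^*\Gamma^kb\to0$. Both statements are uniform in $\Lambda,a,b$.

Expand $(\Lambda H)^k=(\Gamma+\Lambda L_T-\Gamma P)^k$. The known factors $P$ and $\Lambda L_T$ have bounded rank. A word tends to zero in norm if a positive power of $\Gamma$ separates two of them. The remaining words have the form

$$\Gamma^i(\Lambda L_T)^j\Gamma^l\qquad\text{or}\qquad\Gamma^iP(\Lambda L_T)^j\Gamma^l\ \ (i\ge1),$$

with $i+j+l=k$. Between $a^*$ and $b$, only the word with $i=l=0$ survives. Thus, in probability,

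$$\|(\Lambda H)^k\|\le2(k+1)^4\rho^k+o(1),\qquad a^*\big[(\Lambda H)^k-(\Lambda L_T)^k\big]b=o(1).$$

On $\{\|G\|\le3\}$, both left sides are Lipschitz in $G$ with constants depending only on $k$. Gaussian concentration turns these statements into exponential bounds with rates independent of $T$. Choose $k$ so that $\|(\Lambda H)^k\|\le1/2$. The Neumann series then converges geometrically, and truncating it proves the lemma. ∎

We need this estimate for matrices $\Lambda$ that depend on $G$. Fix $\eta>0$. For $\operatorname{Re}z\ge0$, let $\Lambda^z_{ii}=x_{T,i}/(z+x_{T,i})$ if $x_{T,i}>\eta$, and zero otherwise. Let $\mathcal D$ be the class of diagonal contractions that are within $\epsilon'$ of some $\Lambda^z$, except on at most $\delta n$ indices.

The entries of $\Lambda^z$ are $1/\eta$-Lipschitz in $z$, and are small for $|z|\gg\sqrt n$. So $\mathcal D$ has a $3\epsilon'$-net of size $n^{O(1)}\exp[C\delta n\log(1/\delta\epsilon')]$, determined by the revealed data. The unit vectors with at most $\delta n$ nonzero coordinates have $1/4$-nets, one for each support, of total size $\exp[C\delta n\log(1/\delta)]$.

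Choose $\epsilon,\epsilon'<1$ small in terms of $\rho$ and $\mu$, and then choose $\delta$ small. These choices do not depend on $T$ or $\eta$. A union bound, the resolvent identity and Lemma S3 give the following with high probability. For all $\Lambda\in\mathcal D$ and all disjoint sets $K,K'$ of size at most $\delta n$,

$$\|R_\Lambda\|\le2C_1,\qquad\|1_{K'}R_\Lambda1_K\|\le\tfrac12,\qquad|\langle\mathbf 1,(R_\Lambda-R^0_\Lambda)\Lambda\mathbf 1\rangle|\le\frac1{1+\mu}.\tag{S13}$$

The middle bound uses $1_{K'}R^0_\Lambda1_K=1_{K'}\Lambda L_TR^0_\Lambda1_K$ and Eq. (S12).

### B. The remaining rounds

For $t\ge T$, define coordinatewise $\Delta^{(t)}=\sum_{s=T}^{t-1}|x_{s+1}-x_s|$, and put

$$\mathcal K_t=\{i\in I_T:\ x_{T,i}\le\eta\ \text{ or }\ \Delta^{(t)}_i>\epsilon'\eta\}.$$

Take $\eta$ small and then $T$ large. By Lemma S1 and Proposition S4, with high probability the bound

$$\|\Delta^{(t)}\|\le4C_1\|x_T^-\|\tag{S14}$$

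implies $|\mathcal K_t|\le\delta n$ and $\langle\mathbf 1,x_s\rangle>0$ for $T\le s\le t$. The denominators in Eq. (S6) are then positive, so $I_T\setminus I_{t+1}\subset\mathcal K_t$.

We show by induction that, for all $t\ge T$,

$$\|x_{t+1}-x_t\|\le2C_1\|x_t^-\|,\qquad\|x_{t+1}^-\|\le\tfrac12\|x_t^-\|.$$

The earlier instances imply Eq. (S14) at time $t$. Hence $\Lambda=1_{I_{t+1}}$ belongs to $\mathcal D$, with $z=0$. As in Eq. (S2), $x_{t+1}-x_t=R_\Lambda x_t^-$. This gives the first inequality, and with it Eq. (S14) at time $t+1$.

The disjoint sets $K=I_t\setminus I_{t+1}$ and $K'=I_{t+1}\setminus I_{t+2}$ thus have size at most $\delta n$. The vector $x_t^-$ is supported on $K$, and $x_{t+1}^-\le1_{K'}|x_{t+1}-x_t|$. Equation (S13) gives the second inequality.

Therefore $|I_T\setminus I_\infty|\le\delta n$ and $\|x_\infty-x_T\|\le4C_1\|x_T^-\|$. Since $\delta$ can be arbitrarily small and $T$ arbitrarily large, Theorem 1 follows for $t=\infty$.

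### C. Stability and invasion

The Jacobian is a positive multiple of $-\mathrm{diag}(x_\infty)(1+\mathbb A)$, restricted to $I_\infty$. Suppose that the latter matrix has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. Set $\Lambda_{ii}=x_{\infty,i}/(z+x_{\infty,i})$ on $I_\infty$, and zero elsewhere. For $i\in I_T\setminus\mathcal K_\infty$,

$$|\Lambda_{ii}-\Lambda^z_{ii}|\le|x_{\infty,i}-x_{T,i}|/x_{T,i}\le\epsilon',$$

so $\Lambda\in\mathcal D$. The eigenvalue condition becomes

$$\det(1-\Lambda H)\,\Big(1+\frac{\mu n}S\langle\mathbf 1,R_\Lambda\Lambda\mathbf 1\rangle\Big)=0 .$$

The first factor is nonzero by Eq. (S13). The vector $f=R^0_\Lambda\Lambda\mathbf 1$ is supported on $I_\infty$, where it solves $(\Lambda^{-1}-L_T)f=\mathbf 1$. Since $\operatorname{Re}\Lambda_{ii}^{-1}\ge1$, we get $\operatorname{Re}\langle\mathbf 1,f\rangle\ge(1-\rho)\|f\|^2\ge0$. By Eq. (S13), the second factor has real part at least $1/(1+\mu)$. This contradiction proves Theorem 2(a).

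By Eq. (S6), the growth rates at $N^{(\infty)}$ are a positive multiple of $\mathbf 1-Ax_\infty$. On $I_m$, the pair $(x_m,\mathbf 1-Ax_\infty)$ converges to $(Y_0,Y_\infty)$. The variable $X_0$ takes both signs, whereas $X_\infty$ is nonnegative and nonzero. They are therefore linearly independent. By Eq. (5), $(Y_0,Y_\infty)$ is a nondegenerate Gaussian pair given $h$. Thus $\mathbb P(Y_0<0<Y_\infty)>0$, which proves Theorem 2(b).

## S5. The scaling function

### A. Continuity and periodicity

With $W$ fixed, $L$ is norm-continuous in $(m,\theta)\in\{0,1,\dots,\infty\}\times(0,1)$. By Lemma S1, $F_m(\theta)$ is continuous there. We show that it extends continuously to $\theta=1$, with

$$F_m(1)=F_{m+1}(1/2).\tag{S15}$$

Consider a sequence of parameters tending to $(m,1)$. Fix an isometry $W_*$ with $W_*z_1=z_1$. Since $\tau_0\to\infty$, the direction of $(1-B)^{1/2}p+\tau_0z_1$ tends to $z_1$. Take $W=W_*O$, where $O$ is the plane rotation sending that direction to $z_1$. Then $X_0=p+\tau_0z_1$ solves the first step. Hence $E_1\to\{z_1>0\}$, and $L\to L_*=B+W_*(1-B)^{1/2}$ in norm.

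If $b$ is a function of $h$ and $\xi$ lies in the span of the $z_j$, then

$$\mathbb E\big[1_{z_1>0}(b+\xi)^2\big]\le\Big(\frac12+\frac1{\sqrt{2\pi}}\Big)\big(\|b\|^2+\|\xi\|^2\big).$$

Thus $\|1_{z_1>0}L_*\|^2<0.9$, and Lemma S1 applies to the recursions started from $E_1$.

Now $L_*f=Bf+\langle z_1,f\rangle z_1+\Xi'f$. Here $\Xi'f$ is Gaussian and independent of $(h,z_1)$, with variance $\langle f,(1-B)f\rangle-\langle z_1,f\rangle^2$. Conditioning on $z_1>0$ doubles inner products of functions supported there, and makes $z_1$ a new half-normal variable. This gives Eqs. (4) and (5) with parameters $(m+1,1/2)$, and proves Eq. (S15).

Continuity of $\phi$ follows. By compactness, $F_m\to F_\infty$ uniformly on $[1/2,1]$, and $F_\infty(1)=F_\infty(1/2)$. This proves Eq. (8).

### B. The function is not constant

Let $m=\infty$. At $\theta=1/2$, Eq. (S4) and the concavity of $\Phi$ on $[0,\infty)$ give

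$$F_\infty(1/2)\le\tfrac12\Phi(\sqrt{\bar p})<0.49 .$$

From now on $\theta=2/3$. We bound the total loss $\sum_tq_t$. We use that a half-normal variable has skewness in $(0,1)$ and kurtosis below $4$.

*Round 0.* By Eq. (S4), $u=p/\tau_0$ has mean $\bar u=1.3563\ldots$ and variance $v<0.2007$. Its third central moment is positive, and its fourth is at most $4v^2$. We have $q_0=\mathbb E\,\Phi(-u)$ and $\nu_0^2=\tau_0^2\,\mathbb E\psi(u)$, where

$$\psi(u)=(1+u^2)\Phi(-u)-u\Phi'(u),\qquad\psi''(u)=2\Phi(-u).$$

Expand around $\bar u$, using $|\Phi''|\le0.242$, $\Phi'''\le0.1782$ and $\psi'''<0$. This gives

$$\begin{aligned}q_0&\le0.0876+0.121\,v<0.112,\\ \mathbb E\,\Phi'(u)&\le0.1591+0.0891\,v<0.177,\\ \nu_0^2/\tau_0^2&\le0.033+0.0876\,v+0.081\,v^2<0.054 .\end{aligned}\tag{S16}$$

*Increments.* The two terms in Eq. (S2) have disjoint supports, so $\|D_t\|^2\le\nu_t^2+\|LD_t\|^2$. Equation (S1) gives $\|L\|^2<0.753$. Also $\|D_t\|^2-\|BD_t\|^2\ge\|\Xi D_t\|^2/\theta$. Therefore

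$$\|LD_t\|\le1.75\,\nu_t,\qquad\|\Xi D_t\|^2\le2\nu_t^2 .\tag{S17}$$

*Round 1.* Put $r=X_1-Y_1$. Then $\langle r,X_1\rangle=0$ and $(1-B)X_1=1+\xi_1+r$. Hence

$$\tau_1^2/\theta=\langle X_1,1+\xi_1-r\rangle=\bar p+\tau_1^2-\langle r,(1-B)^{-1}r\rangle,$$

so $\tau_1\le\tau_0$. By Eqs. (S16) and (S17), $\|\xi_1-\xi_0\|^2\le0.108\,\tau_0^2$. We can thus write $\xi_1=\lambda(\xi_0+\beta\tau_0g)$, with $g$ a standard Gaussian independent of $(h,\xi_0)$, and

$$0<\lambda\le\tau_1/\tau_0\le1,\qquad0\le\beta\le\sqrt{0.108/0.892}<0.35 .$$

The remainder $w=Y_1-\lambda(Y_0+\beta\tau_0g)$ equals $1-\lambda+B(X_1-\lambda X_0)$. Since $B(1_{E_1}g)=0$,

$$w=1-\lambda+\lambda BX_0^-+B(1_{E_1}w).$$

The operator $B$ preserves positivity and has norm below one, so $w\ge0$.

On $E_1\setminus E_2$ we therefore have $0<Y_0/\tau_0\le\beta g^-$ and $Y_1^-\le\tau_1(\beta g^--Y_0/\tau_0)$. By Eq. (S16), the density of $Y_0/\tau_0$ at $y\ge0$ is at most $0.177+0.242\,y$. Integrating over $y$ and $g$ gives

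$$q_1\le\frac{0.177\beta}{\sqrt{2\pi}}+\frac{0.242\beta^2}4<0.033,\qquad\frac{\nu_1^2}{\tau_1^2}\le\frac{0.354\beta^3}{3\sqrt{2\pi}}+\frac{0.242\beta^4}8<0.05^2 .\tag{S18}$$

*Later rounds.* Put $\tau_*=0.8\,\tau_1$ and $s_t=\|LD_t\|/\tau_*$. Suppose that $s_1+\dots+s_t\le0.22$. Then the Gaussian part of $Y(\alpha)=Y_t+\alpha LD_t$ has standard deviation at least $\tau_*$ for $0\le\alpha\le1$.

On $E_{t+1}\setminus E_{t+2}$ this path has a zero $\alpha$, and $|Y_{t+1}|=(1-\alpha)|LD_t|$. Condition on $h$, and let $u_\alpha$ be the mean of $Y(\alpha)$ divided by its standard deviation. Rice's formula gives, for $k=0,2$,

$$\mathbb E\big[|Y_{t+1}|^k1_{E_{t+1}\setminus E_{t+2}}\,\big|\,h\big]\le\int_0^1(1-\alpha)^k\,\frac{\Phi'(u_\alpha)}{\tau_*}\,\mathbb E\big[|LD_t|^{k+1}\,\big|\,h,\,Y(\alpha)=0\big]\,d\alpha .$$

Under the last conditioning, $LD_t$ is Gaussian. By Gaussian regression and Cauchy-Schwarz, its second moment is at most $(1+u_\alpha^2)\Sigma$, where $\Sigma=(BD_t)^2+\|\Xi D_t\|^2$. Its third absolute moment is then at most $\sqrt3\,[(1+u_\alpha^2)\Sigma]^{3/2}$. For all $u$,

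$$\Phi'(u)(1+u^2)^{1/2}<0.4,\qquad\Phi'(u)(1+u^2)^{3/2}<0.763 .$$

A linear combination of the $h_j$ with mean $c$ and variance $v$ has fourth moment at most $c^4+6c^2v+4|c|v^{3/2}+4v^2\le5(c^2+v)^2$. Since $\mathbb E\Sigma=\|LD_t\|^2$, it follows that $\mathbb E\Sigma^{3/2}\le\sqrt5\,\|LD_t\|^3$. As $0.763\sqrt{15}/3<1$, we obtain

$$q_{t+1}\le0.4\,s_t,\qquad\nu_{t+1}^2\le\tau_*^2s_t^3,\qquad s_{t+1}\le1.75\,s_t^{3/2}.$$

Equations (S17) and (S18) give $s_1<0.11$. Then $s_2<0.064$ and $s_3<0.029$, and each later term is at most $0.3$ times the previous one. The sum stays below $0.22$, which justifies the supposition by induction. Hence $\sum_{t\ge2}q_t\le0.088$, and

$$F_\infty(2/3)\ge\tfrac23\,(1-0.112-0.033-0.088)>0.51 .$$

This completes the proof of Theorem 3. ∎
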